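\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks[4]
\newtheorem{definition}{\bfseries Definition}
\newtheorem{example}{\bfseries Example}
\newtheorem{assumption}{\it Assumption}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{problem}{\bfseries Problem}

\title{\LARGE \bf The Worst-Case Safety Margin of Lipschitz Systems Is Linear in the Estimation Error Exactly When the Disturbance Set Is a Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much safety margin a state estimation error costs, for each compact convex disturbance set $D$. The systems are Lipschitz and control affine, with bounded inputs, a regular disturbance matrix of full column rank, and a Lipschitz $C^1$ control barrier function (CBF). The observer is known only through a nonincreasing error bound. In the worst case over such systems, the margin needed by the best causal controller is governed by one function determined by $D$, which gives a necessary and sufficient summability test for the error bound. A margin proportional to the error suffices for all such systems if and only if $D$ is a polytope. For planar $D$, the margin is determined up to a logarithmic factor by the approximation of $D$ by polygons. The critical ratio of the observer's convergence rate to the CBF's decay rate takes every value in $[1,3/2]$, whereas for semialgebraic $D$ it is either $1$ or $3/2$.
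\end{abstract}

\section{Introduction}
Control barrier functions (CBFs) reduce safety to a pointwise constraint on the input \cite{ames}. Evaluating the constraint requires the state, and in practice only an estimate is available. Wang and Xu \cite{wangxu} asked for a safe controller that works with any observer having a known error bound $M(t)$. Their design tightens an $L$-Lipschitz CBF by $LM(t)$. It assumes a bounded Fourier expansion of a residual that contains the derivative of the error, and it needs the tightened constraint to be feasible.

Tightening in proportion to the error is the common approach. Dean \textit{et al.} \cite{dean} use it for learned perception. Agrawal and Panagou \cite{agrawal} allow disturbances, and note that their constraint simplifies if the observer converges faster than the CBF decays. Both works assume a strengthened CBF condition. Feasibility has recently been proved by van Wijk \textit{et al.} \cite{vanwijk} for bounded inputs with a backup controller, and by Nanayakkara \textit{et al.} \cite{nanayakkara} for a class of systems with one unconstrained input. Neither work has a process disturbance. These sufficient conditions do not say what margin is necessary, or whether a linear margin is achievable from an ordinary CBF.

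This paper shows that the answer is decided by the shape of the disturbance set $D$. The following results hold under Assumptions \ref{a1} and \ref{a2}, in the worst case over systems with the given $D$, and allow arbitrary causal controllers.
\begin{itemize}
\item The margin is bounded above and below in terms of a single modulus of $D$ (Theorem \ref{t1}). This identifies exactly which error bounds are compatible with safety for all time (Corollary \ref{c1}).
\item In every dimension, a linear margin suffices if and only if $D$ is a polytope (Theorem \ref{t2}). Thus it suffices for interval bounds on the disturbance, but not for a Euclidean bound on two or more components.
\item In the plane, the modulus at error $m$ is $\inf_N(\delta_N+Nm)$ up to a logarithmic factor, where $\delta_N$ is the error of the best inscribed $N$-gon (Theorem \ref{t3}).
\item An exponential observer must be faster than the CBF by a factor $\kappa(D)$. Every value in $[1,3/2]$ occurs, but only the endpoints occur for semialgebraic sets (Corollary \ref{c2} and Example \ref{e2}).
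\end{itemize}

The closest quantitative result known to us is due to Rote \cite{rote}; see also \cite{klein}. In Euclidean pursuit at equal speeds with a bounded position error, the distance grows like $t^{1/3}$. After rescaling, this is the case of a disc in Theorem \ref{t4}. Our lower bounds start from his device of two indistinguishable motions. The new step is to extract from an arbitrary strategy a convex function that must bend wherever the support function of $D$ does (Lemma \ref{l2}). The controller uses the guide method of Krasovskii and Subbotin \cite{krasovskii}.

Section \ref{s2} gives the setting and the problem. Section \ref{s3} proves the results, Section \ref{s4} works out two examples, and Section \ref{s5} concludes.

\section{Preliminaries \& Problem Statement}\label{s2}
\subsection{Control Barrier Function}
The plant is
\begin{equation}\label{sys}
\dot x=F(x,u,d)=f(x)+g(x)u+p(x)d,
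\end{equation}
where $x\in\R^n$ and $f,g,p$ are continuous. The input $u$ and the disturbance $d$ are measurable. They take values in a nonempty compact set $U$ and a nonempty compact convex set $D\subset\R^q$. The disturbance-free model of \cite{wangxu} corresponds to $D=\{0\}$.

We write $|\cdot|$ for the Euclidean and operator norms, $\Delta$ for the diameter of $D$, $\Pi_D$ for the projection onto $D$, and $\sigma(\nu)=\max_{d\in D}\ip{\nu}{d}$. A rate $\gamma>0$ is fixed throughout.

\begin{assumption}\label{a1}
For some $\ell\ge1$, the map $f+gu$ is $\ell$-Lipschitz for every $u\in U$. The matrix $p(x)$ has a left inverse $p^+(x)$. Both $p$ and $p^+$ are bounded by $\ell$, are $\ell$-Lipschitz in $x$, and are $\ell$-Lipschitz in $t$ along solutions of \eqref{sys}.
\end{assumption}

The last requirement follows from the others, after enlarging $\ell$, if $p$ is constant or $F$ is bounded.

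\begin{assumption}\label{a2}
The safe set is $\mathcal C=\{h\ge0\}$, where $h$ is $C^1$ and $L$-Lipschitz with $L>0$. For every $x\in\mathcal C$, the set
\[
K(x)=\{u\in U:\min_{d\in D}\ip{\nabla h(x)}{F(x,u,d)}\ge-\gamma h(x)\}
\]
is nonempty.
\end{assumption}

This is the usual robust CBF condition for state feedback \cite{jankovic}. It reserves no control authority for estimation errors.

\subsection{Estimation Error Quantified Observer}
Following \cite{wangxu}, an estimation error quantified (EEQ) observer supplies a measurable estimate $\hat x$ with
\begin{equation}\label{eeq}
|\hat x(t)-x(t)|\le M(t).
\end{equation}
We take the known bound $M:[0,\infty)\to(0,1]$ to be nonincreasing. Nothing else is known about $\hat x$. Every such signal can occur, for instance, when the observer passes on a noisy state measurement.

A \emph{controller} maps locally bounded measurable signals $\hat x$ to inputs $u$, in such a way that $u$ on $[0,t]$ depends only on $\hat x$ on $[0,t]$. A \emph{run} on $[0,T]$ consists of $\hat x$, the resulting input, a disturbance, and a solution of \eqref{sys} satisfying \eqref{eeq} on $[0,T]$. The controller is \emph{safe on $[0,T]$ from $\hat x_0$} if $x$ stays in $\mathcal C$ in every run on $[0,T']$, $T'\le T$, with $\hat x(0)=\hat x_0$. We allow $T=\infty$.

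\subsection{Problem Statement}
In the next definition, ``every system'' means every system \eqref{sys} with disturbance set $D$, together with a function $h$, satisfying Assumptions \ref{a1} and \ref{a2}.

\begin{definition}
The set $D$ has \emph{linear margins} if, for every system and every $T<\infty$, there is $R>0$ with the following property. Whenever $M\equiv m$ and $h(\hat x_0)\ge Rm$, some controller is safe on $[0,T]$ from $\hat x_0$.

A bound $M$ is \emph{admissible for $D$} if, for every system and every $\hat x_0$ with $h(\hat x_0)>0$, there is $\varepsilon\in(0,1]$ such that some controller is safe for all time from $\hat x_0$ under the bound $\varepsilon M$.
\end{definition}

\begin{problem}
For given $D$ and $M$, find the initial margin $h(\hat x_0)$ that safety requires in the worst case. In particular, decide which sets have linear margins and which bounds are admissible.
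\end{problem}

\section{Main Results}\label{s3}
We first introduce a tracking problem that involves only $D$ and show that it governs the margin. We then relate it to the geometry of $D$.

\subsection{The Tracking Modulus of a Disturbance Set}
A \emph{$D$-path} is an absolutely continuous $a:[0,1]\to\R^q$ with $a(0)=0$ and $\dot a\in D$ almost everywhere. An \emph{$m$-pair} $(a,y)$ consists of a $D$-path and a measurable $y$ with $|y-a|\le m$ on $[0,1]$. A \emph{tracker} $\T$ maps bounded measurable signals $y$ to $D$-paths, with $\T y$ on $[0,t]$ depending only on $y$ on $[0,t]$. Define
\[
\omega(m)=\inf_{\T}\sup_{m\text{-pairs}}\ \max_{t\le1}|a-\T y|,\quad \Omega(m)=m+\omega(m).
\]
A pair given on a shorter interval can be continued with $y=a$, so the error bound of a tracker applies to it too. The function $\omega$ is nondecreasing. It is unchanged by translating $D$, or by restricting to a subspace containing $D$, since $y$ can be projected onto that subspace.

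\begin{lemma}\label{l1}
For $m>0$ and $c\ge1$, we have $\omega(cm)\le c\,\omega(m)$ and
\[
\min\{m,\Delta/2\}\le\omega(m)\le\tfrac32(\Delta m^2)^{1/3}.
\]
\end{lemma}
\begin{proof}
The case $\Delta=0$ is trivial. If $(a,y)$ is a $cm$-pair, then $(a(ct)/c,\,y(ct)/c)$ is an $m$-pair on $[0,1/c]$. Tracking it and scaling back proves the first claim.

For the lower bound, take $d_1,d_2\in D$ at distance $\Delta$. Up to time $\tau=\min\{1,2m/\Delta\}$, the signal $y=t(d_1+d_2)/2$ is within $m$ of both paths $td_i$. The error at time $\tau$ is at least $\tau\Delta/2$ for one of them.

For the upper bound, assume $0\in D$. Let $b=\T y$ solve $\dot b=\Pi_D((y-b)/\tau)$, $b(0)=0$, for some $\tau>0$. This is the regularized extremal shift of \cite{osipov}. Put
\[
\bar d=\Pi_D\Big(\frac{a-b}{\tau}\Big),\quad \nu=a-b-\tau\bar d,\quad \hat\nu=y-b-\tau\dot b.
\]
Then $|\nu|=\dist(a-b,\tau D)$, and $\nu,\hat\nu$ are outer normals of $D$ at $\bar d,\dot b$. Hence
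\[
\tfrac12\tfrac{d}{dt}|\nu|^2=\ip{\nu}{\dot a-\dot b}\le\ip{\nu-\hat\nu}{\bar d-\dot b}\le\frac{m^2}{4\tau},
\]
where the last step uses $(\nu-\hat\nu)+\tau(\bar d-\dot b)=a-y$. Thus $|a-b|\le m/\sqrt{2\tau}+\tau\Delta$. Take $\tau=\frac12(m/\Delta)^{2/3}$.
\end{proof}

The lower bounds in Theorems \ref{t2}--\ref{t4} all come from the next lemma.

\begin{lemma}\label{l2}
Let $\rho>\omega(m)$. There is a sublinear $\rho$-Lipschitz function $\varphi$ on $\R^q$ such that
\begin{equation}\label{key}
\varphi(\nu_1)+\varphi(\nu_2)-\varphi(\nu_1+\nu_2)\ge\frac\tau2\big(G-2\rho|\nu_1+\nu_2|\big)
\end{equation}
for all $\nu_1,\nu_2\in\R^q$, $d_1,d_2\in D$ and $\tau\in(0,\frac12]$ with $\tau|d_1-d_2|\le2m$, where
\[
G=\ip{\nu_1}{d_1}+\ip{\nu_2}{d_2}-\sigma(\nu_1+\nu_2).
\]
\end{lemma}
\begin{proof}
For $t\in[0,1]$, let $A_t$ be the set of $e\in\R^q$ for which some tracker keeps $|e+a-\T y|\le\rho$ on $[0,t]$ for all $m$-pairs. These sets decrease with $t$, contain $0$, and lie in the ball of radius $\rho$. Let $\varphi_t$ be the support function of $A_t$, so that $0\le\varphi_t\le\rho|\cdot|$, and put $\varphi=\int_0^1\varphi_t\,dt$.

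Let $t\le1-\tau$ and $e\in A_{t+\tau}$, with tracker $\T$. Feed it $y(s)=s(d_1+d_2)/2$ on $[0,\tau]$. By convexity, $\T y(\tau)=\tau v$ for some $v\in D$. Fix $i\in\{1,2\}$. The path $sd_i$ and this $y$ form an $m$-pair on $[0,\tau]$, which can be continued by any $m$-pair translated by $\tau d_i$. The increments of $\T y$ after time $\tau$ define a tracker for the continuation. Therefore $e+\tau(d_i-v)\in A_t$.

Take inner products with $\nu_i$, add, and maximize over $e$. This gives
\[
\varphi_t(\nu_1)+\varphi_t(\nu_2)\ge\varphi_{t+\tau}(\nu_1+\nu_2)+\tau G.
\]
Integrating over $[0,1-\tau]$ shows that the left side of \eqref{key} is at least $\tau(1-\tau)G-\tau\rho|\nu_1+\nu_2|$. This proves \eqref{key} if $G\ge0$. If $G<0$, it follows from subadditivity.
\end{proof}

\subsection{Safe Control Design and Its Optimality}
For $T\le\infty$, define the sum over integers
\[
S_T=\sum_{0\le k\le T}e^{\gamma k}\,\Omega(M(k)).
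\]

\begin{theorem}\label{t1}
(a) Under Assumptions \ref{a1} and \ref{a2}, there is a controller that is safe on $[0,T]$ from every $\hat x_0$ with $h(\hat x_0)\ge CLS_T$. The constant $C$ depends only on $\ell,\gamma,D$.

(b) For every $D$, there are a constant $c>0$ and a system satisfying Assumptions \ref{a1} and \ref{a2} with the following property. For each $\bar h\in(0,\frac12]$ there is $\hat x_0$ with $h(\hat x_0)=\bar h$ such that, for all $M$ and $T\ge2$, a controller can be safe on $[0,T]$ from $\hat x_0$ only if
\[
\bar h\ge c\,(S_{T-1}-S_0).
\]
\end{theorem}
\begin{proof}
\emph{Part (a).} We describe the controller on $[k,k+1)$, with $m=M(k)$. The constants $C_1,C_2\ge1$ depend only on $\ell$ and $D$.

First we estimate $a(t)=\int_k^td$. Put $t_j=k+jm$, $P_j=p^+(\hat x(t_j))$, and
\begin{align*}
\hat w(t)&=\hat x(t)-\int_k^t\big(f(\hat x)+g(\hat x)u\big),\\
y(t)&=\sum_{j\ge0:\,t_j\le t}P_j\big[\hat w(\min\{t,t_{j+1}\})-\hat w(t_j)\big].
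\end{align*}
Define $w$ like $\hat w$, with $x$ in place of $\hat x$. Then $\dot w=p(x)d$ and $|\hat w-w|\le(1+\ell)m$. We have $|P_{j+1}-P_j|\le3\ell m$, and there are at most $1/m$ such increments. By summation by parts, replacing $\hat w$ with $w$ changes $y$ by at most $5\ell(1+\ell)m$. The resulting sum is within $2\ell^2m\max_D|d|$ of $a$, because $|P_j-p^+(x(t))|\le2\ell m$ on $[t_j,t_{j+1}]$. Hence $|y-a|\le C_1m$.

By Lemma \ref{l1}, some tracker turns $y$ into a $D$-path $b$ with $|a-b|\le\omega(C_1m)+m\le C_1\Omega(m)$. Define the guide
\begin{equation}\label{guide}
\dot z=F(z,u,\dot b),\qquad z(k)=\hat x(k).
\end{equation}
Then $\dot x-\dot z=F(x,u,\dot b)-F(z,u,\dot b)+p(x)(\dot a-\dot b)$. Integration by parts bounds the integral of the last term by $2\ell C_1\Omega(m)$. Gronwall's inequality gives
\begin{equation}\label{close}
|x-z|\le C_2\Omega(m)\quad\text{on }[k,k+1).
\end{equation}

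Sample $z$ with period $\delta$. Between samples, hold an input from $K(z)$, or any input if the sample is outside $\mathcal C$. This defines $u,y,b,z$ causally, one period at a time. Given $\hat x(k)$, the guide stays in a fixed compact set and has bounded speed, whatever $u$ and $b$ are. Since $\dot b\in D$, uniform continuity lets us choose $\delta$ so that
\[
\tfrac{d}{dt}h(z)\ge-\gamma h(z)-Lm
\]
in each period that starts in $\mathcal C$. The reset at time $k+1$ moves $z$ by at most $(C_2+1)\Omega(m)$. So, if all samples before time $t$ lie in $\mathcal C$, these estimates and \eqref{close} give
\begin{equation}\label{est}
e^{\gamma t}\min\{h(z(t)),h(x(t))\}\ge h(\hat x_0)-CLS_t
\end{equation}
with $C=2e^\gamma(C_2+1)$. The right side is nonnegative for $t\le T$. Induction over the samples proves (a).

\emph{Part (b), the system.} It suffices to treat finite $T$. Suppose first that $\Delta>0$. Let $x=(\xi,s,\zeta)\in\R^q\times\R\times\R$, $U=D$, $\mu=\gamma+1$, and
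\begin{equation}\label{rQ}
r=\sqrt{1+\zeta^2}-\zeta,\quad Q=\sqrt{|\xi|^2+r^2},\quad h=s-Q.
\end{equation}
Consider
\begin{equation}\label{test}
\dot\xi=-\mu\xi+d-u,\quad \dot s=-\gamma s-Q,\quad \dot\zeta=\mu\sqrt{1+\zeta^2}.
\end{equation}
Write this as $\dot x=f(x)+E(d-u)$ with $Ed=(d,0,0)$. Both $f$ and $h$ are analytic and globally Lipschitz. Since $\dot r=-\mu r$,
\[
\dot h=-\gamma h+\ip{\xi}{u-d}/Q.
\]
Any maximizer of $\ip{\xi}{\cdot}$ over $D$ thus belongs to $K(x)$, and both assumptions hold. Choose $\hat x_0$ with $\xi=0$, $s=2\bar h$ and $r=\bar h$. A safe run with $s(0)=2\bar h$ has $s(T)\ge0$, so
\begin{equation}\label{budget}
\int_0^Te^{\gamma t}|\xi(t)|\,dt\le2\bar h.
\end{equation}

\emph{Part (b), the run.} Fix a controller and let $x(0)=\hat x_0$. Suppose a run has been built up to an even integer $t_0\le T-2$. Put $m=e^{-\ell}M(t_0+1)/2$. For a bounded measurable $y$, continue the estimate on $(t_0,t_0+1]$ by
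\[
\hat x(t)=x(t_0)+\int_{t_0}^tf(\hat x)+E\Big(y(t-t_0)-\int_{t_0}^{t^-}u\Big),
\]
where $t^-=\max\{t_0,t-\delta\}$ and $\delta\max_D|d|\le m$. Because of the delay, $\hat x$ and the controller's response $u$ are determined step by step, causally in $y$. As $U=D$, the map $\T y(t)=\int_{t_0}^{t_0+t}u$ is a tracker.

There is therefore an $m$-pair with $\max|a-\T y|\ge\omega(m)/2$. Use this $y$ and the disturbance $d(t)=\dot a(t-t_0)$. Gronwall's inequality gives $|\hat x-x|\le2me^\ell=M(t_0+1)$, so this is a run. Moreover,
\[
(a-\T y)(t-t_0)=\xi(t)-\xi(t_0)+\mu\int_{t_0}^t\xi .
\]
Hence $|\xi(t_*)|\ge\omega(m)/(2\mu+4)$ at some $t_*\in[t_0,t_0+1]$.

Keep the run up to $t_*$. From then until $t_0+2$, let $d$ maximize $\ip{\xi(t_*)}{\cdot}$ over $D$, and report the true state with a delay short enough for \eqref{eeq}. Such a delay exists because the speed is bounded on bounded time intervals, uniformly in the input. Now $e^{\mu t}\ip{\xi(t_*)}{\xi(t)}$ is nondecreasing, so
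\[
\int_{t_0}^{t_0+2}e^{\gamma t}|\xi|\,dt\ge\frac{e^{\gamma t_0-\mu}\,\omega(m)}{2\mu+4}.
\]
By Lemma \ref{l1}, $\omega(m)$ is at least a constant times $\Omega(M(t_0+1))$. Summing over $t_0$ and using \eqref{budget} bounds the odd-indexed terms of $S_{T-1}-S_0$. Each even-indexed term is at most $e^\gamma$ times the preceding one. This proves (b) for $\Delta>0$.

\emph{Part (b) for $D=\{d_0\}$.} Let $U$ be the unit ball, and replace the first equation of \eqref{test} by
\[
\dot\xi=-\mu\xi+(\mu+1)(\Pi_U\xi-u)+d-d_0 .
\]
Then $\Pi_U\xi\in K(x)$, and \eqref{budget} still holds. Let $x^\alpha$ start at $\hat x_0+\alpha Ee_1$, where $e_1$ is a unit vector. Under a common input, $|\xi^\alpha-\xi^{\alpha'}|\le e^t|\alpha-\alpha'|$, with equality while both stay in the unit ball. It follows that $|x^\alpha-x^{\alpha'}|\le2e^t|\alpha-\alpha'|$. Safe runs do stay in the ball, since $|\xi|\le s\le2\bar h\le1$.

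We choose nested intervals $I_k$ of half-length $w_k=M(k+1)e^{-k-1}/4$, with $I_0$ centered at $0$. On $(k,k+1]$, where $k+1\le T$, report a slightly delayed copy of the trajectory of the midpoint of $I_k$. This gives a run for every $\alpha\in I_k$. Since $w_{k+1}\le w_k/e$, the two end subintervals of $I_k$ of length $2w_{k+1}$ are at least $w_k/2$ apart. By the triangle inequality, on one of them every $\alpha$ satisfies
\[
\int_k^{k+1}|\xi^\alpha|\,dt\ge\frac{e^kw_k}{4}=\frac{M(k+1)}{16e}.
\]
Take it as $I_{k+1}$. Here $\Omega(m)=m$, so applying \eqref{budget} to a point of the last interval completes the proof.
\end{proof}

Given a nominal input $u_d$, the held input in part (a) can be computed from
\begin{equation}
\min_{u}\ |u-u_d|^2\quad\text{s.t.}\quad u\in K(z).\tag{CBF-QP}
\end{equation}
This is the untightened state-feedback program, evaluated at the guide \eqref{guide}. It is a quadratic program if $U$ is a polytope. By \eqref{est}, it is feasible at every sample up to time $T$.

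\begin{corollary}\label{c1}
The bound $M$ is admissible for $D$ if and only if $\sum_{k\ge0}e^{\gamma k}\Omega(M(k))<\infty$.
\end{corollary}
\begin{proof}
If the series converges, the series for $\varepsilon M$ tends to $0$ with $\varepsilon$, by Lemma \ref{l1} and dominated convergence. Theorem \ref{t1}(a) then applies. If it diverges, so does the series for $\varepsilon M$, because $\Omega(\varepsilon m)\ge\varepsilon\Omega(m)$. Theorem \ref{t1}(b) then excludes a safe controller.
\end{proof}

\begin{remark}
For a constraint of relative degree $j\ge2$, put $h_0=h$ and $h_i=\dot h_{i-1}+\lambda_ih_{i-1}$ for $1\le i<j$, as in \cite{nguyen}. Suppose these are $L_i$-Lipschitz $C^1$ functions of $x$ alone, and $h_{j-1}$ satisfies Assumption \ref{a2}. If $h_{j-1}$ has the margin in Theorem \ref{t1}(a) and $h_i(\hat x_0)\ge L_iM(0)$ for $i<j-1$, then downward induction on $i$ gives $h\ge0$ on $[0,T]$.
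\end{remark}

\begin{remark}
Part (b) is a worst-case statement, and a particular system may need less. If $\nabla h$ is Lipschitz and $F$ is bounded, an input from $K(\hat x)$ violates the CBF inequality by $O(M)$, with a constant that grows with the curvature of $h$. The constant in part (a) does not involve this curvature, which is unbounded in \eqref{rQ}. The distinction matters when safe sets have sharp corners or shrink with time.
\end{remark}

\subsection{Linear Margins and Polytopes}
\begin{theorem}\label{t2}
For a nonempty compact convex set $D\subset\R^q$, the following are equivalent:
(i) $D$ has linear margins;
(ii) $\omega(m)=O(m)$ as $m\to0$;
(iii) $D$ is a polytope.
\end{theorem}
\begin{proof}
Theorem \ref{t1}(a) gives (ii)$\Rightarrow$(i). Theorem \ref{t1}(b) with $T=2$ and $\bar h=Rm$ gives (i)$\Rightarrow$(ii). A single point satisfies (ii) and (iii). Otherwise, after translating and restricting to a subspace, we may assume that $0$ is an interior point of $D$.

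\emph{(iii)$\Rightarrow$(ii).} Write $D=\{V\le1\}$, where $V(e)=\max_i\ip{\nu_i}{e}$ is a finite maximum, and let $\Lambda=\max_i|\nu_i|$. We use $V$ as a polyhedral Lyapunov function \cite{blanchini}. If the faces $\{d\in D:\ip{\nu_i}{d}=1\}$, $i\in I$, have no common point, then $\max_{d\in D}\min_{i\in I}\ip{\nu_i}{d}<1$. There are finitely many sets $I$. Hence there is $\epsilon\in(0,1)$ such that each $\hat e\ne0$ has a point $v(\hat e)\in D$ with
\begin{equation}\label{common}
\ip{\nu_i}{\hat e}\ge(1-\epsilon)V(\hat e)\ \Longrightarrow\ \ip{\nu_i}{v(\hat e)}=1.
\end{equation}
Set $v(0)=0$. The tracker samples $\hat e=y-b$ with period $m/\Delta$ and holds $\dot b=v(\hat e)$. Throughout a period, $e=a-b$ satisfies $|e-\hat e|\le2m$.

If $V(\hat e)<4\Lambda m/\epsilon$, then $V(e)\le6\Lambda m/\epsilon$ during that period. Otherwise, each index attaining $V(e(t))$ satisfies
\[
\ip{\nu_i}{\hat e}\ge V(\hat e)-4\Lambda m\ge(1-\epsilon)V(\hat e).
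\]
By \eqref{common}, $\ip{\nu_i}{\dot e}\le0$, so $V(e)$ does not increase. Therefore $|e|\le\Delta V(e)\le6\Delta\Lambda m/\epsilon$ at all times.

\emph{(ii)$\Rightarrow$(iii).} Suppose $\omega(m)<Rm$ for small $m$. Let $\varphi^m$ be given by Lemma \ref{l2} with $\rho=Rm$. The functions $\varphi^m/m$ are sublinear and $R$-Lipschitz. Along a sequence $m\to0$, they converge to a function $\psi$ of the same kind. For $d_1\ne d_2$, take $\tau=2m/|d_1-d_2|$ in \eqref{key} and pass to the limit:
\begin{equation}\label{limit}
\psi(\nu_1)+\psi(\nu_2)-\psi(\nu_1+\nu_2)\ge G/|d_1-d_2|.
\end{equation}

Let $\mathcal N(d)$ be the normal cone of $D$ at $d$. Fix a unit vector $\nu$. We claim that there is $r_\nu>0$ such that, for all $d\in D$,
\begin{equation}\label{gap}
\dist(\nu,\mathcal N(d))<r_\nu\ \Longrightarrow\ \nu\in\mathcal N(d).
\end{equation}
Suppose the distance is $r>0$. Write the projection of $\nu$ onto $\mathcal N(d)$ as $\nu-rw$, with $|w|=1$. Then $w$ is orthogonal to this projection, so $\ip{\nu}{w}=r$. Also, $w$ lies in the polar cone of $\mathcal N(d)$, which is the closed cone generated by $D-d$.

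Apply \eqref{limit} with $d_1=d$, $\nu_1=\nu-2rw$ and $\nu_2=\nu$. Since $\nu_1+\nu_2\in\mathcal N(d)$, we have $G=\ip{\nu}{d_2-d}$. Letting the direction of $d_2-d$ tend to $w$ gives
\[
\psi(\nu-2rw)-2\psi(\nu-rw)+\psi(\nu)\ge r.
\]
By convexity, the quotients $(\psi(\nu-rw)-\psi(\nu))/r$ converge as $r\downarrow0$. They are $R$-Lipschitz in $w$, so the convergence is uniform on the unit sphere. The left side above is therefore $o(r)$, uniformly in $w$. Hence $r$ is bounded away from $0$, which proves \eqref{gap}.

Cover the unit sphere by finitely many open balls with centers $\nu^i$ on the sphere and radii $r_{\nu^i}$. Every boundary point $d$ of $D$ has a unit normal. By \eqref{gap}, it satisfies $\ip{\nu^i}{d}=\sigma(\nu^i)$ for some $i$. A point outside $D$ has the form $td$ with $t>1$ and $d$ on the boundary, so it violates one of the inequalities $\ip{\nu^i}{\cdot}\le\sigma(\nu^i)$. These finitely many inequalities therefore define $D$.
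\end{proof}

\begin{remark}
The constant must grow with the complexity of the polytope. If $D$ has dimension $q\ge2$ and $\omega(m)<Rm$ for small $m$, then $D$ has at most $C_qR^{q-1}$ facets. Indeed, $\psi$ is the support function of a convex set $A$ in the ball of radius $R$. Let $\nu$ be a facet normal of $D$ and $w\perp\nu$ a unit vector. Use \eqref{limit} with $\nu_{1,2}=\nu\mp\epsilon w$, with $d_1,d_2$ in the facet and $d_2-d_1$ in direction $w$. As $\epsilon\to0$, it shows that the face of $A$ with normal $\nu$ has width at least $1$ in direction $w$. The area of this face is thus bounded below in terms of $q$, while $A$ has surface area $O(R^{q-1})$.
\end{remark}

\subsection{Planar Disturbance Sets}
In the plane, Theorem \ref{t2} has a quantitative form that covers every convex set. Let $\delta_N$ be the least Hausdorff distance between $D$ and the convex hull of at most $N$ of its points, and put
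\[
\Phi(m)=\inf_{N\ge1}(\delta_N+Nm).
\]

\begin{theorem}\label{t3}
For every compact convex $D\subset\R^2$ and $0<m\le\Delta/2$,
\[
\frac{\Phi(m)}{500\ln(\Delta/m)}\le\omega(m)\le7\,\Phi(m).
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $P$ attain $\delta_N$. Let $Z$ be the Minkowski sum of the segments $[-3m,3m]w$ over the unit edge directions $w$ of $P$, with $Z=\{0\}$ if $P$ is a point. Put $W(e)=\dist(e,Z)$. As before, the tracker samples $\hat e=y-b$ with period $m/\Delta$. During a period, $e=a-b$ stays in the closed disc $B$ of radius $2m$ around $\hat e$. If $B$ meets $Z$, hold any velocity in $D$. Then $W(e)\le4m$ during the period.

Otherwise, $\nabla W(B)$ is a connected subset of the unit circle. We show that no edge normal $\nu$ of $P$ is an interior point of it. Let $w$ be the direction of that edge. The face of $Z$ with normal $\nu$ is a segment $[z_-,z_+]$ with $\ip{w}{z_+-z_-}\ge6m$. Suppose $\nabla W(e')$ has positive components along both $\nu$ and $w$. The point $\Pi_Ze'$ maximizes $\ip{\nabla W(e')}{\cdot}$ over $Z$, so
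\[
\ip{w}{e'}\ge\ip{w}{\Pi_Ze'}\ge\ip{w}{z_+}.
\]
If instead the component along $w$ is negative, then $\ip{w}{e'}\le\ip{w}{z_-}$. Since $B$ has diameter $4m$, it cannot contain points of both kinds.

Thus $\nabla W(B)$ lies in the normal cone of one vertex $v$ of $P$. Holding $\dot b=v$ gives $\frac{d}{dt}W(e)=\ip{\nabla W(e)}{\dot a-v}\le\delta_N$. Altogether, $W(e)\le4m+\delta_N$ on $[0,1]$, and $|e|\le\delta_N+(3N+4)m$.

\emph{Lower bound.} Put $\rho=2\omega(m)\ge2m$ and take $\varphi$ from Lemma \ref{l2}. We use $\varphi$ to build a polygon. Consider the normals $\nu(\theta)=(1,\theta)$, $|\theta|\le1$, and write $\bar\sigma=\sigma\circ\nu$, $\bar\varphi=\varphi\circ\nu$. Let $d(\theta)\in D$ attain $\bar\sigma(\theta)$. Its second coordinate $\chi(\theta)$ is a subgradient of $\bar\sigma$, hence nondecreasing. For $\theta'<\theta$, the vector $d(\theta)-d(\theta')$ is orthogonal to some normal between $\nu(\theta')$ and $\nu(\theta)$. Therefore
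\begin{equation}\label{chord}
|d(\theta)-d(\theta')|\le2\big(\chi(\theta)-\chi(\theta')\big).
\end{equation}

Suppose $[\theta-2\alpha,\theta+2\alpha]\subset[-1,1]$ and $X=\chi(\theta+\alpha)-\chi(\theta-\alpha)$ satisfies $\alpha X\ge12\rho$. Choose
\[
\nu_{1,2}=\nu(\theta\mp2\alpha),\quad d_{1,2}=d(\theta\mp\alpha),\quad \tau=m/X.
\]
Lemma \ref{l2} applies, by \eqref{chord} and $X\ge24\rho$. Here
\[
G=\bar\sigma(\theta+\alpha)+\bar\sigma(\theta-\alpha)-2\bar\sigma(\theta)+\alpha X\ge\alpha X
\]
and $|\nu_1+\nu_2|<3$. So \eqref{key} gives
\[
\bar\varphi(\theta+2\alpha)+\bar\varphi(\theta-2\alpha)-2\bar\varphi(\theta)\ge m\alpha/4.
\]
Consequently, the measure $\bar\varphi''$ has mass at least $m/8$ on the open interval $(\theta-2\alpha,\theta+2\alpha)$.

The slopes of $\bar\varphi$ lie in $[-\rho,\rho]$. Cut $[-1,1]$ where the slope crosses the multiples of $m/9$. This produces at most $19\rho/m$ intervals, and the interior of each has mass at most $m/9$. Consider one of them, with left endpoint $\theta_-$ and midpoint $\theta_0=\theta_-+l$. For $0<s\le l$, the previous paragraph with $\theta=\theta_-+2s/3$ and $\alpha=s/3$ forces
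\[
\chi(\theta_-+s)-\chi(\theta_-+s/3)<36\rho/s.
\]
Summing over the scales $l,l/3,l/9,\dots$ and using monotonicity gives $\chi(\theta_0)-\chi(\theta_-+s)\le54\rho/s$. This difference is also at most $\Delta$. Hence, for $\theta\in[\theta_-,\theta_0]$,
\begin{align*}
\bar\sigma(\theta)-\ip{\nu(\theta)}{d(\theta_0)}&=\int_\theta^{\theta_0}\big(\chi(\theta_0)-\chi\big)\\
&\le\int_0^1\min\{\Delta,54\rho/s\}\,ds\\
&\le54\rho\big(1+\ln(\Delta/m)\big).
\end{align*}
The right half of the interval is symmetric.

Repeat the construction for the other three sides of the square $[-1,1]^2$. The points $d(\theta_0)$ number $N\le76\rho/m$. Since $|\nu(\theta)|\ge1$, their convex hull is within $54\rho(1+\ln(\Delta/m))$ of $D$. Thus $\Phi(m)\le\rho\,(130+54\ln(\Delta/m))$, and $\Delta/m\ge2$ gives the claim.
\end{proof}

\subsection{Semialgebraic Sets and the Critical Observer Rate}
Sets described by finitely many polynomial inequalities can only have one of the two extreme orders in Lemma \ref{l1}.

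\begin{theorem}\label{t4}
If $D\subset\R^q$ is compact, convex and semialgebraic, but not a polytope, then $\omega(m)=\Theta(m^{2/3})$ as $m\to0$.
\end{theorem}
\begin{proof}
The function $\sigma$ is semialgebraic. It is therefore $C^2$ on a dense open set with finitely many components \cite{bochnak}. If its Hessian vanished there, $\nabla\sigma$ would take finitely many values, and $D$ would be their convex hull. Hence there are $c_1,c_2>0$ and a segment $\nu(\theta)$, $\theta\in[0,1]$, on which $(\sigma\circ\nu)''\ge c_1$ and $d(\theta)=\nabla\sigma(\nu(\theta))$ is $c_2$-Lipschitz. By homogeneity, we may take it in the unit ball.

Put $\rho=2\omega(m)$, $\alpha=\sqrt{8\rho/c_1}$ and $\tau=m/(c_2\alpha)$. For small $m$, Lemma \ref{l1} gives $\alpha\le\frac14$ and $\tau\le\frac12$. Apply \eqref{key} with $\nu_{1,2}=\nu(\theta\mp\alpha)$ and $d_{1,2}=d(\theta\mp\alpha)$. Then $G\ge c_1\alpha^2=8\rho$, so each second difference of $\varphi\circ\nu$ with step $\alpha$ is at least $2\tau\rho$.

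Add these differences over $\theta=\alpha,2\alpha,\dots$ with $\theta+\alpha\le1$. There are at least $1/(2\alpha)$ of them. Their sum telescopes to at most $4\rho\alpha$, because $\varphi\circ\nu$ is $2\rho$-Lipschitz. Hence $\tau\le4\alpha^2$, that is, $m\le4c_2(8\rho/c_1)^{3/2}$. The upper bound is in Lemma \ref{l1}.
\end{proof}

\begin{corollary}\label{c2}
For each $D$ there is $\kappa(D)\in[1,\frac32]$ such that $M(t)=e^{-\lambda t}$ is admissible if $\lambda>\kappa(D)\gamma$ and is not admissible if $0<\lambda<\kappa(D)\gamma$. It equals $1$ for polytopes and $\frac32$ for all other semialgebraic sets. For planar $D$, with $N(\eta)=\min\{N:\delta_N\le\eta\}$,
\begin{equation}\label{kappa}
\kappa(D)=1+\limsup_{\eta\to0}\frac{\ln N(\eta)}{\ln(1/\eta)}.
\end{equation}
\end{corollary}
\begin{proof}
Let $\alpha_*=\sup\{\alpha:\Omega(m)=O(m^\alpha)\}$, which lies in $[\frac23,1]$ by Lemma \ref{l1}. The series in Corollary \ref{c1} converges if $\lambda\alpha_*>\gamma$. Conversely, if it converges, its terms are bounded, so $\Omega(m)=O(m^{\gamma/\lambda})$ by monotonicity. Thus $\kappa=1/\alpha_*$, and Theorems \ref{t2} and \ref{t4} give the two stated values.

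For planar $D$ with $\Delta>0$, Theorem \ref{t3} allows $\Phi$ to replace $\Omega$ in the definition of $\alpha_*$. If $N(\eta)\le\eta^{-\beta}$ for small $\eta$, then $\Phi(m)\le2m^{1/(1+\beta)}$ for small $m$. If $\Phi(m)<m^\alpha$ for small $m$, taking $\eta=m^\alpha$ gives $N(\eta)\le\eta^{1-1/\alpha}$. Together these prove \eqref{kappa}, which also holds for a single point.
\end{proof}

\section{Examples}\label{s4}
Two examples illustrate the results. The first shows that the obstruction already occurs for a linear plant.

\begin{example}\label{e1}
Let $\dot\xi=-\gamma\xi+d-u$ in $\R^2$, with $U=D$ and $\hat\xi(0)=0$. The task is to keep $|\xi(t)|\le e^{-\gamma t}$, and the error bound is $M(t)=\varepsilon e^{-\lambda t}$ with $\gamma<\lambda<3\gamma/2$.

Append the known states $\dot s=-\gamma s$, $s(0)=\sqrt2$, and $\dot\zeta=\gamma\sqrt{1+\zeta^2}$, $\zeta(0)=0$. The task becomes $h\ge0$ for the function in \eqref{rQ}, and again $\dot h=-\gamma h+\ip{\xi}{u-d}/Q$. If $D$ is any polygon, Corollary \ref{c2} gives a safe controller for small $\varepsilon$.

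Now let $D$ be the unit disc. The state feedback $u=\Pi_D(e^{\gamma t}\xi)$ is safe. However, the construction in the proof of Theorem \ref{t1}(b), started at any time $t_0$, forces $|\xi|$ to reach a constant times $\omega(M(t_0+1))$ within one time unit. By Theorem \ref{t4}, this exceeds $e^{-\gamma t_0}$ for large $t_0$. So no controller is safe for any $\varepsilon>0$, although the observer converges faster than the CBF decays.
\end{example}

\begin{example}\label{e2}
Let $S\subset[0,1]$ be nonempty and compact, and let $D_S$ be the convex hull of $\{(t,t^2):t\in S\}$. Then
\[
\kappa(D_S)=1+\tfrac12\,\overline{\dim}\,S,
\]
where $\overline{\dim}$ is the upper box dimension.

To see this, divide $[0,1]$ into intervals of length $\sqrt\eta$, and keep the first and last point of $S$ in each. The corresponding polygon is within $\eta/4$ of $D_S$. Conversely, for $t\in S$, the affine function $d\mapsto d_{(2)}-2td_{(1)}+t^2$ of the coordinates of $d$ is $3$-Lipschitz. It vanishes at $(t,t^2)$ and is at least $(d_{(1)}-t)^2$ on $D_S$. Every inscribed polygon within $\eta$ of $D_S$ therefore has a vertex with $|d_{(1)}-t|\le\sqrt{3\eta}$. So $N(\eta)$ is comparable to the covering number of $S$ at scale $\sqrt\eta$, and \eqref{kappa} applies.

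Every dimension in $[0,1]$ occurs, and hence so does every ratio in $[1,\frac32]$. For $S=\{0\}\cup\{2^{-j}:j\ge0\}$ the ratio is $1$, yet $D_S$ does not have linear margins, by Theorem \ref{t2}.
\end{example}

\section{Conclusions}\label{s5}
For systems satisfying Assumptions \ref{a1} and \ref{a2}, the worst-case margin required with an EEQ observer is governed by the tracking modulus of the disturbance set. The margin is linear in the error exactly for polytopes. Its order is determined for all semialgebraic sets, and up to a logarithmic factor for all planar sets. An explicit geometric formula for arbitrary sets in higher dimensions remains open, as does the case of disturbance matrices whose rank varies with the state.

\end{document}
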